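# OPTIMAL TAIL-INDEX COMPRESSION FOR ANNEALED DIFFUSION NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed DLPM (A-DLPM) changes the tail index of its stable noise at every diffusion step. Its accumulated noise is known not to be stable, and an $N$-step chain simulates it with up to $N$ stable draws. We determine how many tail indices this noise needs when the scales are not clipped. If the scheduled indices lie in $[a,b]\subset(0,2]$, the noise at each time is within total variation $\exp\{-\Lambda(a/b)k+O(\sqrt k)\}$ of a sum of $k$ stable vectors. Here $\Lambda$ is an explicit ratio of elliptic integrals, and the bound is uniform in the schedule, the chain length and the dimension. For regular monotone schedules that run from $a$ to $b$ in $N\gg k$ steps, we prove that this exponent is exact, and that the exact Hellinger exponent is the smaller number $\Lambda(a/(2b-a))$. No continuous description with equally many real parameters has a better worst-case total variation exponent. For regular schedules spanning $[1.5,2]$, the number of indices that $n$ training draws can detect has a sharp threshold at about $(\log n)/11.03$. On the same range, six stable draws and a constant per example reproduce the law of an unclipped training run of 7.5 million examples to within $10^{-5}$.

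## 1 Introduction

Stable-noise diffusion began with one tail index per model (Yoon et al., 2023; Shariatian et al., 2025). In the Denoising Lévy Probabilistic Model (DLPM), the accumulated noise is then stable at every time, so one positive stable draw suffices for a training example. A-DLPM (Anonymous, 2027) lets the index rise from $1.5$ to $2$ along the chain. Theorem 1 of that paper shows that the resulting residual is not a rescaled stable law, and its training algorithm pays for this with $O(N)$ draws per example. The result does not say how much annealing enlarges the noise family. Thousands of indices enter the residual, yet a few might describe it almost perfectly.

Settling this requires more than approximating the characteristic exponent. A substitute for the noise must be close in a statistical distance, and the error should not grow with the dimension. The analysis must also survive at the Gaussian endpoint, where the positive stable scale degenerates to a constant. A lower bound, in turn, must allow the substitute to use indices that the schedule never visits.

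We give a compression rule and prove that its exponential rate is optimal. The rule applies rational Gaussian quadrature to the Lévy measure of the conditional variance and then corrects the drift. It acts on a scalar, so its error does not depend on the dimension. For the converse, we turn the indices of any competing law into a rational function that vanishes at each of them, and then turn that function into a test. Total variation and Hellinger distance have different exponents. The second governs what a training run can detect.

Our contributions, all for unclipped scales, are the following.

- **Uniform compression.** For indices in a fixed range $[a,b]$, a sum of $(1+o(1))\log(1/\varepsilon)/\Lambda(a/b)$ stable terms achieves total variation error $\varepsilon$. On $[1.5,2]$, the explicit error $8\cdot144^{-k}$ is achieved by $k$ stable terms and one Gaussian term (Theorem 1).
- **Matching lower bounds.** The exponent is exact for each regular monotone schedule with $N\gg k$, even against skewed and anisotropic stable summands. We also find the exact Hellinger exponent (Theorem 3).
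- **Optimality among continuous descriptions.** No other continuous encoding by $2k$ real numbers improves the worst-case total variation exponent (Theorem 4).
- **A sharp threshold for training.** For regular monotone schedules with $N\gg\log n$, compressed noise passes from detectable to undetectable in $n$ draws at an explicit multiple of $\log n$ indices (Theorem 6).

## 2 Related Work

**Diffusion with a varying tail index.** Anonymous (2027) characterizes the annealed residual and rules out exact representation by one stable law. Jiao et al. (2026) avoid mixed powers by prescribing a single stable marginal at each time. Mixed-power laws also occur as multistable distributions (Ayache, 2013) and as marginals of distributed-order subordinators (Toaldo, 2015). We know of no earlier rate, upper or lower, for approximating them by $k$ stable summands in total variation or Hellinger distance.

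**Exponential sums and rational approximation.** The closest analytic work is Koyama (2023). It approximates $\int_a^b e^{-\alpha x}\mu(d\alpha)$ uniformly on $x\ge0$ by Gaussian quadrature, and optimizes the geometric rate through an elliptic change of variable. In our setting this controls the characteristic function on the unit ball, which by itself bounds neither of our distances. The constant $\Lambda$ is classical. It comes from Zolotarev's problem (Akhiezer, 1990; Beckermann & Townsend, 2017) and appears in the exponential-sum bounds of Braess & Hackbusch (2005). We also borrow rational Gaussian quadrature (Gautschi, 2004), lower bounds by condenser potentials (Gonchar, 1969), and the use of Borsuk's theorem for widths (Fisher & Micchelli, 1980; DeVore et al., 1989). Our additions are the dimension-free transfer to probability laws, the matching statistical lower bounds for finite chains, and the Hellinger exponent.

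**Finite approximations of probability laws.** Hackmann & Kuznetsov (2016) use Gaussian quadrature to approximate Lévy processes by hyperexponential ones. Ma et al. (2024) study optimal approximation by finite Gaussian location mixtures, whereas our approximants are convolutions. Aït-Sahalia & Jacod (2012) show that half the leading jump-activity index is an identifiability boundary for high-frequency data. A similar halving produces our Hellinger exponent, although here it comes from large jumps.

## 3 Compressing the Tail-Index Path

### 3.1 Index measures

An A-DLPM chain has indices $\alpha_j\in(0,2]$ and noise levels $\beta_j\in(0,1)$. Its state is $X_t=\bar\gamma_tX_0+Y_t$ with $\bar\gamma_t$ deterministic. The residual and its conditional variance are

$$Y_t=\sum_{j=1}^tw_{j,t}\sqrt{A_j}\,Z_j,\qquad \Sigma_t=\sum_{j=1}^tw_{j,t}^2A_j,\qquad w_{j,t}=\beta_j^{1/\alpha_j}G_{j,t},$$

where $G_{j,t}=\prod_{i=j+1}^t(1-\beta_i)^{1/\alpha_i}$. The variables $X_0$, $Z_j\sim\mathcal N(0,I_d)$ and $A_j$ are independent, and $\mathbb Ee^{-sA_j}=\exp\{-(2s)^{\alpha_j/2}\}$.

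An *index measure* is a finite positive measure $\mu$ with compact support in $(0,2]$. Put $\Psi_\mu(r):=\int r^\alpha\mu(d\alpha)$. Let $R_\mu$ be the law on $[0,\infty)$ with Laplace transform $\exp\{-\Psi_\mu(\sqrt{2s})\}$. Let $P_\mu$ be the law of $\sqrt\Sigma Z$ for independent $\Sigma\sim R_\mu$ and $Z\sim\mathcal N(0,I_d)$. Its characteristic function is $\exp\{-\Psi_\mu(\|u\|)\}$. Thus

$$\Sigma_t\sim R_{\mu_t},\qquad Y_t\sim P_{\mu_t},\qquad \mu_t:=\sum_{j=1}^tw_{j,t}^{\alpha_j}\delta_{\alpha_j}.\tag{1}$$

Sampling from $R_\nu$ takes one stable draw for each atom of $\nu$ below $2$. An atom at $2$ only adds a constant.

### 3.2 The compression rule

Let $\mu$ be supported in $[a,b]$. If it is concentrated at $2$, we leave it unchanged. Otherwise the rule takes a mass $M>0$, a number of nodes $h\ge1$, and a polynomial $W$ of degree at most $2h-1$ that is positive on $[a,2]$.

**Rescaling.** Put $c(\alpha):=(\alpha/2)/\Gamma(1-\alpha/2)$, with $c(2)=0$. Choose $\lambda>0$ so that $m(d\alpha):=c(\alpha)\lambda^{\alpha/2}\mu(d\alpha)$ has mass $M$. For $\alpha<2$ we have $s^{\alpha/2}=c(\alpha)\int_0^\infty(1-e^{-sy})y^{-1-\alpha/2}dy$. Hence, for $\Sigma\sim R_\mu$, the variable $\lambda\Sigma/2$ is infinitely divisible with drift $v:=\lambda\mu(\{2\})$. Its Lévy density and small-jump moments are

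$$\rho_m(y):=\int y^{-1-\alpha/2}m(d\alpha),\qquad \kappa_j(m):=\int_0^1y^j\rho_m(y)\,dy=\int\frac{m(d\alpha)}{j-\alpha/2}.\tag{2}$$

**Quadrature.** Let $m'$ be the positive measure with at most $h$ atoms such that

$$\int\frac VW\,dm'=\int\frac VW\,dm\qquad\text{for all polynomials }V\text{ with }\deg V\le2h-1.\tag{3}$$

**Drift correction.** Set $v':=v+\kappa_1(m)-\kappa_1(m')$ and return

$$\nu(d\alpha):=\frac{m'(d\alpha)}{c(\alpha)\lambda^{\alpha/2}}+\frac{v'}{\lambda}\,\delta_2(d\alpha).\tag{4}$$

Lemma 8 shows that $v'\ge0$, so $\nu$ is an index measure with at most $h+1$ atoms. For $\Sigma'\sim R_\nu$, the variable $\lambda\Sigma'/2$ has drift $v'$ and Lévy density $\rho_{m'}$.

### 3.3 Error of the rule

For $0<x<1$, define

$$K(x):=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-x^2u^2)}},\qquad \Lambda(x):=\frac{2\pi K(x)}{K(\sqrt{1-x^2})}.$$

The function $\Lambda$ is smooth and increasing, and it tends to infinity as $x\uparrow1$.

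**Theorem 1 (Uniform compression).** *Let $0<a<b\le2$, let $\mu$ be an index measure on $[a,b]$, and let $k\ge1$.*

*(i) There is an index measure $\nu$ with at most $k$ atoms such that*

$$\mathrm{TV}(R_\mu,R_\nu)\le\exp\{-\Lambda(a/b)k+C\sqrt k\},$$

*where $C$ depends only on $a$ and $b$.*

*(ii) If $[a,b]=[1.5,2]$, there is an index measure $\nu$ with at most $k$ atoms below $2$, and possibly one at $2$, such that $\mathrm{TV}(R_\mu,R_\nu)\le8\cdot144^{-k}$.*

*The same bounds hold for $\mathrm{TV}(P_\mu,P_\nu)$ in every dimension.*

The theorem needs no regularity or monotonicity of the schedule. It applies at every step of a chain, including the last.

## 4 How Many Tail Indices Are Necessary?

Let $\mathcal C_k$ be the set of laws of sums of at most $k$ independent stable vectors in $\mathbb R^d$. Their indices in $(0,2]$, spectral measures and shifts are arbitrary. Write $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

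**Assumption 2 (Regular monotone schedules).** The function $\alpha:[0,\tau]\to(0,2]$ is Lipschitz and nondecreasing, with $a:=\alpha(0)<b:=\alpha(\tau)$. The function $q:[0,\tau]\to(0,1]$ is continuously differentiable, with $q(0)=1$ and $q'<0$ on $(0,\tau]$. The $N$-step chain uses $s_j:=j\tau/N$, $\alpha_j:=\alpha(s_j)$ and $\beta_j:=1-q(s_j)/q(s_{j-1})$.

The half-cosine index path and cosine noise schedule of A-DLPM satisfy this assumption for every $\tau$ strictly between $0$ and the terminal time. Set

$$\Lambda_{\rm TV}:=\Lambda\Big(\frac ab\Big),\qquad \Lambda_{\rm H}:=\Lambda\Big(\frac a{2b-a}\Big).$$

**Theorem 3 (Exact exponents).** *Under Assumption 2, let $k\to\infty$ and $N/k\to\infty$. Then, uniformly in $d$, the law of $Y_N$ satisfies*

$$\inf_{Q\in\mathcal C_k}\mathrm{TV}(P_{\mu_N},Q)=e^{-(\Lambda_{\rm TV}+o(1))k},\qquad \inf_{Q\in\mathcal C_k}H(P_{\mu_N},Q)=e^{-(\Lambda_{\rm H}+o(1))k}.$$

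Both exponents depend only on the ratio of the endpoints. Changing the shape of either schedule affects only the $o(1)$ terms. For $[a,b]=[1.5,2]$,

$$\Lambda_{\rm TV}=\Lambda(3/4)\approx6.654\approx\log776,\qquad \Lambda_{\rm H}=\Lambda(3/5)\approx5.513\approx\log248.$$

The difference comes from rare jumps. A jump of size $e^{2x}$ in the conditional variance has intensity roughly $e^{-ax}$. Total variation measures absolute errors in this intensity, while Hellinger distance first divides them by $e^{-ax/2}$. This moves the index interval from $[a,b]$ to $[a/2,\,b-a/2]$.

One might hope to do better with another family of approximants, such as tabulated or learned laws. Let $\mathcal F$ be the set of finitely supported index measures on $[a,b]$. Up to a rescaling of the noise, every nonzero member has the form (1): after scaling the noise down, solve for $\beta_t,\beta_{t-1},\dots,\beta_1$ in turn. A *continuous $p$-parameter description* consists of an encoder $E:\mathcal F\to\mathbb R^p$ and an arbitrary decoder $D$ from $\mathbb R^p$ to laws on $\mathbb R^d$. We require only that $E$ be continuous in the weights when the support is fixed.

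**Theorem 4 (Optimality among continuous descriptions).** *For $0<a<b\le2$ there are constants $c,C>0$ such that, for all $p,d\ge1$,*

$$c\,p^{-2}e^{-\Lambda(a/b)p/2}\le\inf_{E,D}\ \sup_{\mu\in\mathcal F}\mathrm{TV}\big(P_\mu,D(E(\mu))\big)\le e^{-\Lambda(a/b)p/2+C\sqrt p},$$

*where the infimum is over continuous $p$-parameter descriptions.*

An index measure with $k$ atoms has $2k$ parameters, so sums of stable terms already attain the best exponent.

## 5 Consequences for Training and Sampling

### 5.1 A finite training budget

**Corollary 5.** *Consider an unclipped chain with indices in $[1.5,2]$. Suppose a training procedure uses $n$ independent examples, each formed from $(X_0,t,\Sigma_t,Z)$. Replacing $\Sigma_t$ by its compression from Theorem 1(ii) changes the law of the trained parameters by at most $8n\cdot144^{-k}$ in total variation.*

This follows from subadditivity of total variation over independent examples, and it needs no stability property of the optimizer. The image experiments of Anonymous (2027) use about $7.5\times10^6$ examples on a 4000-step chain, with about 2000 stable draws per example. For the unclipped version of that procedure, $k=6$ gives a bound below $7\times10^{-6}$.

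Respaced sampling is handled in the same way. For consecutive retained times $s<t$, the increments $\Sigma_t-G_{s,t}^2\Sigma_s$ are independent and each has a law of the form $R_\mu$. Compressing them changes the output law of an $S$-step sampler by at most $8S\cdot144^{-k}$, whatever the network.

### 5.2 The detection threshold

A *training draw* is a pair $(t,Y_t)$ with $t$ uniform on $\{1,\dots,N\}$. A *$k$-index surrogate* is a pair $(t,Y')$ in which $t$ is uniform and the law of $Y'$ given $t$ lies in $\mathcal C_k$.

**Theorem 6 (Sharp threshold).** *Under Assumption 2, fix $\gamma>0$. Let $n\to\infty$, $k=\lfloor\gamma\log n\rfloor$ and $N/\log n\to\infty$. Let $\Delta_n$ be the infimum, over $k$-index surrogates, of the total variation distance between $n$ independent training draws and $n$ independent surrogate draws. Then, uniformly in $d$,*

$$\Delta_n\to\begin{cases}1,&\gamma<1/(2\Lambda_{\rm H}),\\0,&\gamma>1/(2\Lambda_{\rm H}).\end{cases}$$

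For $[a,b]=[1.5,2]$ we have $2\Lambda_{\rm H}\approx11.03$. Using the total variation exponent alone would locate the threshold only within a factor of two.

## 6 Conclusion

Unclipped annealed noise is not stable, but its effective number of tail indices is logarithmic in the required accuracy. For long regular monotone chains we have found the exact constant, both for one draw and for a training run. The same total variation exponent limits every continuous finite-parameter description of the noise family.

**Scope.** The compressed indices depend on $t$, so we do not claim that a $k$-stage schedule reproduces the whole forward process. Compression need not preserve the limiting tail exponent, which concerns events rarer than the error. Theorems 3 and 6 are asymptotic and exclude a terminal time at which $q$ vanishes. Our lower bounds count stable summands or parameters, not running time. We make no claim about clipped scales or about the quality of generated samples.

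# Appendix

- Appendix A fixes notation and states the classical facts we use.
- Appendix B proves Theorem 1 and a Hellinger version of it.
- Appendix C proves the lower bounds and completes Theorems 3, 4 and 6.

## A Notation and Classical Facts

Constants $c,C>0$ may change from line to line. They never depend on $k$, $N$, $t$ or $d$. For a measure $\mu$ on $(0,2]$, and for $0\le\theta<a$, write

$$f_\mu(x):=\int e^{-\alpha x}\mu(d\alpha),\qquad \Lambda_\theta:=\Lambda\Big(\frac{a-\theta}{b-\theta}\Big).$$

Then $\Lambda_\theta$ decreases in $\theta$, with $\Lambda_0=\Lambda_{\rm TV}$ and $\Lambda_{a/2}=\Lambda_{\rm H}$.

**Distances.** We have $H^2/2\le\mathrm{TV}\le H$. Both $\mathrm{TV}$ and $H^2$ contract under Markov kernels and are subadditive over products, and $1-H^2/2$ is multiplicative. Poisson processes with integrable intensities $g_0,g_1$ satisfy

$$\mathrm{TV}\le\int|g_0-g_1|,\qquad H^2=2-2e^{-\frac12\int(\sqrt{g_0}-\sqrt{g_1})^2}\le\int\frac{(g_0-g_1)^2}{g_0}.\tag{5}$$

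**Gaussian quadrature** (Gautschi, 2004). Let $m$ be a finite positive measure on $[a,b]$. Exactly one positive measure $\tilde m$ with at most $h$ atoms has the same moments of orders $0,\dots,2h-1$. If $m$ has at most $h$ support points, then $\tilde m=m$. Otherwise $\tilde m$ has $h$ atoms, all in $(a,b)$. For $g\in C^{2h}[a,b]$,

$$\Big|\int g\,d(m-\tilde m)\Big|\le4\,m([a,b])\Big(\frac{b-a}4\Big)^{2h}\frac{\|g^{(2h)}\|_\infty}{(2h)!}.\tag{6}$$

This is the usual remainder formula, with the norm of the monic orthogonal polynomial bounded by that of the monic Chebyshev polynomial.

**Zolotarev's theorem** (Akhiezer, 1990; Beckermann & Townsend, 2017, Corollary 3.2, for the constant). For positive numbers $\zeta_1,\dots,\zeta_n$, put $\Pi_\zeta(z):=\prod_j(z-\zeta_j)/(z+\zeta_j)$. For $0<A<B$ and $n\ge1$, there are $\zeta_1,\dots,\zeta_n\in[A,B]$ with

$$\max_{[A,B]}\Pi_\zeta^2\le4e^{-n\Lambda(A/B)}.\tag{7}$$

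The converse rests on the following classical computation of a condenser potential.

**Lemma 7.** *For $0<A<B$ there is an absolutely continuous probability measure $\eta$ on $[A,B]$ such that, for all $n$ and all $\zeta_1,\dots,\zeta_n>0$,*

$$\int-\log\Pi_\zeta^2\,d\eta\le n\Lambda(A/B).$$

*Proof.* Put $K':=K(\sqrt{1-A^2/B^2})$ and

$$\eta(dx):=\frac{B\,dx}{K'\sqrt{(x^2-A^2)(B^2-x^2)}},\qquad U(y):=\int\log\Big|\frac{x+y}{x-y}\Big|\,\eta(dx).$$

Then $\eta$ has mass one, $U$ is continuous, and $U(0)=0$. Substituting $u=x^2$ gives

$$U'(y)=\frac B{K'}\ \mathrm{p.v.}\!\int_{A^2}^{B^2}\frac{du}{(u-y^2)\sqrt{(u-A^2)(B^2-u)}}.$$

The integral is $\pi$ times the Stieltjes transform of an arcsine law. It equals $\pi/\sqrt{(A^2-y^2)(B^2-y^2)}$ on $(0,A)$, vanishes on $(A,B)$, and is negative on $(B,\infty)$. Hence $U(y)\le U(A)=\pi K(A/B)/K'=\Lambda(A/B)/2$ for all $y>0$. The integral in the lemma is $2\sum_jU(\zeta_j)$. ∎

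## B Proofs of the Upper Bounds

### B.1 Validity of the rule and a comparison inequality

**Lemma 8.** *The measure $m'$ in (3) exists, has mass $M$, and is supported in $[a,b]\setminus\{2\}$. Moreover $\kappa_1(m')\le\kappa_1(m)<\infty$.*

*Proof.* The ratio $c(\alpha)/(2-\alpha)$ is bounded, so $\kappa_1(m)<\infty$. If $m$ has at most $h$ support points, take $m'=m$. Otherwise let $m'$ be $W$ times the Gaussian quadrature of $m/W$. Its atoms lie in $(a,b)$, and taking $V=W$ in (3) gives its mass.

Let $\omega$ be the monic polynomial of degree $h$ that vanishes at these atoms. Then

$$V(\alpha):=\frac{W(\alpha)-W(2)\,\omega(\alpha)^2/\omega(2)^2}{2-\alpha}$$

is a polynomial of degree at most $2h-1$. On $[a,2)$ it satisfies $V/W\le1/(2-\alpha)$, with equality at the atoms of $m'$. Now (3) gives $\kappa_1(m')\le\kappa_1(m)$. ∎

**Lemma 9 (Comparison).** *For $i=0,1$, let $R_i$ be the infinitely divisible law on $[0,\infty)$ with drift $v_i$ and Lévy density $\rho_i$. Assume that $y\rho_i(y)$ is nonincreasing and that $\rho_i(y)\ge cy^{-1-c}$ on $(0,1]$ for some $c>0$. Put $\Delta:=\rho_1-\rho_0$, let $J\ge2$ be an integer, and suppose that*

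$$v_1-v_0+\int_0^1y\Delta\,dy=0,\qquad \int_0^1y^j\Delta\,dy=0\quad(2\le j<J).$$

*Let $\varphi_s$ be the characteristic function with drift $(1-s)v_0+sv_1$ and Lévy density $(1-s)\rho_0+s\rho_1$. Then*

$$\mathrm{TV}(R_0,R_1)\le\int_1^\infty|\Delta|\,dy+\frac{D_J}{2\,J!}\int_0^1y^J|\Delta|\,dy,\qquad D_J:=\sup_{0\le s\le1}\Big(\frac1\pi\int_{\mathbb R}|\varphi_s|^{1/J}\Big)^J.$$

*Proof.* The lower bound on $\rho_i$ gives $|\varphi_s(\xi)|\le\exp\{-c'|\xi|^c\}$ for $|\xi|\ge1$. So the interpolating law has a smooth density $u_s$, and its $J$th convolution root has a smooth density $g_s$.

Monotonicity of $y\rho_i(y)$ makes this root self-decomposable (Sato, 1999, Corollary 15.11). Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). Therefore

$$\|g_s'\|_1=2\|g_s\|_\infty\le\frac1\pi\int|\varphi_s|^{1/J},\qquad \|u_s^{(J)}\|_1=\|(g_s')^{*J}\|_1\le D_J.$$

Differentiating the Fourier inversion formula in $s$ yields

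$$\partial_su_s(x)=-(v_1-v_0)u_s'(x)+\int_0^\infty\big(u_s(x-y)-u_s(x)\big)\Delta(y)\,dy.$$

For $y>1$, the bracket has $L^1(dx)$ norm at most $2$. For $y\le1$, expand it to order $J-1$ in $y$. By hypothesis, the resulting terms and the drift term sum to zero after integration. The Taylor remainder has $L^1(dx)$ norm at most $D_Jy^J/J!$. Integrating over $s$ and dividing by two proves the claim. ∎

### B.2 The explicit bound

*Proof of Theorem 1(ii).* Use the rule with $h=k$, $W=1$ and $M=4/\pi$. Lemma 9 applies with $J=2$ to $(v,\rho_m)$ and $(v',\rho_{m'})$. Substitute $y=e^{2x}$ for large jumps and $y=e^{-2x}$ for small ones, and apply (6) in the variable $\alpha$:

$$\int_1^\infty|\Delta|\,dy=2\int_0^\infty\Big|\int e^{-\alpha x}d(m-m')\Big|dx\le\frac{8M}{64^k}\int_0^\infty\frac{x^{2k}e^{-3x/2}}{(2k)!}dx=\frac{16M}3\,144^{-k},$$

$$\int_0^1y^2|\Delta|\,dy=2\int_0^\infty\Big|\int e^{-(4-\alpha)x}d(m-m')\Big|dx\le\frac{8M}{64^k}\int_0^\infty\frac{x^{2k}e^{-2x}}{(2k)!}dx=4M\,256^{-k}.$$

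To bound $D_2$, note that for $0<\alpha<2$,

$$\int_0^\infty\frac{1-\cos y}{y^{1+\alpha/2}}\,dy=\frac\pi{2\Gamma(1+\alpha/2)\sin(\pi\alpha/4)}\ge\frac\pi2.$$

Let $\bar\alpha\in[1.5,2]$ be the mean of the probability measure $((1-s)m+sm')/M$. Jensen's inequality gives

$$-\log|\varphi_s(\xi)|\ge\frac{\pi M}2|\xi|^{\bar\alpha/2}=2|\xi|^{\bar\alpha/2}.$$

Hence $\int|\varphi_s|^{1/2}\le2\Gamma(1+2/\bar\alpha)\le2\Gamma(7/3)\le8/3$, and $D_2\le(8/(3\pi))^2<3/4$. Total variation is unchanged by the common rescaling, so

$$\mathrm{TV}(R_\mu,R_\nu)\le\frac4\pi\Big(\frac{16}3+\frac34\Big)144^{-k}<8\cdot144^{-k}.$$

The bound passes to $P_\mu$ and $P_\nu$ through the kernel $\Sigma\mapsto\sqrt\Sigma Z$. ∎

### B.3 The sharp bounds

**Proposition 10 (Hellinger compression).** *Let $0<\varepsilon<\min\{a/2,\,b-a\}$. Let $\mu$ be an index measure on $[a,b]$ with mass at most $M_0$ and with $\mu([a,a+\varepsilon])\ge c_0>0$. For every $k\ge1$, some index measure $\nu$ with at most $k$ atoms satisfies*

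$$H(P_\mu,P_\nu)\le H(R_\mu,R_\nu)\le\exp\{-\Lambda_{a/2+\varepsilon}\,k+C\sqrt k\},$$

*where $C$ depends only on $a,b,\varepsilon,M_0,c_0$.*

*Proof of Theorem 1(i) and Proposition 10.* Take $\theta:=a/(2k)$ for the theorem and $\theta:=a/2+\varepsilon$ for the proposition. Set

$$M:=e^{\sqrt k},\qquad L:=\lceil2\Lambda_0\sqrt k\rceil,\qquad J:=2L+2,\qquad n:=k-L-2.$$

Enlarging $C$ makes both claims trivial for bounded $k$. We may therefore assume $n\ge1$ and $M\ge J$, and for the proposition also $M\ge M_0$.

Choose $\zeta_1,\dots,\zeta_n$ satisfying (7) on $[A,B]:=[a-\theta,\,b-\theta]$. Apply the rule with $h=k-1$ and

$$W(\alpha):=\prod_{i=1}^n(\alpha-\theta+\zeta_i)^2\ \prod_{j=2}^{J-1}(2j-\alpha).$$

This polynomial is positive on $[a,2]$ and has degree $2k-4\le2h-1$. The resulting $\nu$ has at most $k$ atoms. Split each rescaled variable into two independent parts. The small part contains the drift and the jumps of size at most $1$. The large part contains the remaining jumps.

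**Step 1: the small parts.** By (2) and (3), $\kappa_j(m)=\kappa_j(m')$ for $2\le j<J$. The drift correction matches the first moments. So Lemma 9 applies to the Lévy densities restricted to $(0,1]$.

Both densities are at least $My^{-1-a/2}$ there. Since $1-\cos u\ge u^2/3$ for $|u|\le1$,

$$-\log|\varphi_s(\xi)|\ge\frac{M\xi^2}3\int_0^{\min\{1,1/|\xi|\}}y^{1-a/2}dy\ge\frac M6\min\{\xi^2,|\xi|^{a/2}\}.$$

As $M\ge J$, it follows that

$$\int|\varphi_s|^{1/J}\le C(J/M)^{1/2}+C(J/M)^{2/a}\le C(J/M)^{1/2}.$$

Also $\int_0^1y^J|\Delta|\le\kappa_J(m)+\kappa_J(m')\le2M$. The total variation distance between the small parts is therefore at most

$$\frac{C^JJ^{J/2}}{J!}M^{1-J/2}\le CM^{-L}\le Ce^{-2\Lambda_0k}.\tag{8}$$

**Step 2: the large-jump intensities.** In the coordinate $x=\frac12\log y>0$, the large jumps form Poisson processes with intensities $2f_m$ and $2f_{m'}$. We claim that

$$|f_m(x)-f_{m'}(x)|\le12MA^{-1/2}e^{-n\Lambda_\theta}e^{-\theta x}\qquad(x>0).\tag{9}$$

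Let $\mathcal H$ be the Hardy space of the right half-plane, with $\|g\|^2=\frac1{2\pi}\int|g(iy)|^2dy$. Its elements satisfy $|g(z)|\le\|g\|/\sqrt{2z}$ for $z>0$. Multiplication by $\Pi_\zeta^2$ is an isometry of $\mathcal H$. The orthogonal complement of its range consists of the functions $V(z)/\prod_i(z+\zeta_i)^2$ with $\deg V<2n$.

The function $g(z):=e^{-xz}/(z+1)$ has norm $2^{-1/2}$. Decompose it orthogonally as $g=g_1+\Pi_\zeta^2g_2$, so that $\|g_2\|\le2^{-1/2}$. For $z\in[A,B]$, the bound (7) gives

$$|e^{-xz}-(z+1)g_1(z)|\le3\cdot4e^{-n\Lambda_\theta}\cdot\frac1{2\sqrt A}.$$

With $z=\alpha-\theta$, equation (3) shows that $(z+1)g_1(z)$ has the same integral against $m$ and $m'$. Each measure has mass $M$, and $e^{-\alpha x}=e^{-\theta x}e^{-xz}$. This proves (9).

**Step 3: total variation.** For $\theta=a/(2k)$ we have $A\ge a/2$, and smoothness of $\Lambda$ gives $\Lambda_\theta\ge\Lambda_0-C/k$. By (5), (8) and (9),

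$$\mathrm{TV}(R_\mu,R_\nu)\le Ce^{-2\Lambda_0k}+CkMe^{-n\Lambda_\theta}\le e^{-\Lambda_0k+C\sqrt k}.$$

**Step 4: Hellinger distance.** Since $c(\alpha)\le1$ and $M\ge M_0$, the rescaling has $\lambda\ge1$. The function $c(\alpha)$ is bounded below on $[a,a+\varepsilon]$. Hence $f_m(x)\ge ce^{-(a+\varepsilon)x}$. With $\theta=a/2+\varepsilon$, the same three inequalities give

$$H^2(R_\mu,R_\nu)\le Ce^{-2\Lambda_0k}+CM^2e^{-2n\Lambda_\theta}\int_0^\infty e^{-\varepsilon x}dx\le e^{-2\Lambda_\theta k+C\sqrt k}.$$

Both bounds pass to $P_\mu$ and $P_\nu$ by contraction. ∎

## C Proofs of the Lower Bounds

### C.1 From rational functions to tests

The next lemma is an elementary version of the bounds between peak and RMS gains in systems theory (Boyd & Doyle, 1987). We write $\|\chi\|$ for the total mass of $|\chi|$.

**Lemma 11.** *Let $0<A\le2$, let $z_1,\dots,z_n\in[-A,2]$, and put $\zeta_j:=\max\{z_j,A\}$. There is a signed measure $\chi$ on $[0,\infty)$ with $\|\chi\|\le C_An$ such that*

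$$F(z):=\prod_{j=1}^n\frac{z-z_j}{z+\zeta_j}=\int e^{-zx}\chi(dx)\qquad(z\ge0).$$

*Proof.* Partial fractions give $\chi=\delta_0+g(x)dx$ with $g$ exponentially decaying. Each factor equals $1-(z_j+\zeta_j)/(z+\zeta_j)$. It has modulus at most one on the imaginary axis, because $|z_j|\le\zeta_j$. On that axis, therefore,

$$|F(z)-1|\le\frac{4n}{|z+A|},\qquad |F'(z)|\le\frac{4n}{|z+A|^2}.$$

Plancherel's theorem gives $\|g\|_2+\|xg\|_2\le C_An$. Cauchy–Schwarz gives $\|g\|_1\le\|(1+x)g\|_2$. ∎

**Proposition 12.** *Let $\mu$ be an index measure on $[a,2]$ with mass at most $M_0$, and let $Q\in\mathcal C_k$. Let $(\theta,\mathrm{dist})$ be $(0,\mathrm{TV})$ or $(a/2,H)$. There are $\zeta_1,\dots,\zeta_k>0$ such that*

$$\int\Pi_\zeta(\alpha-\theta)^2\mu(d\alpha)\le Ck\cdot\mathrm{dist}(P_\mu,Q),$$

*where $C$ depends only on $a$ and $M_0$.*

*Proof.* We choose $\zeta$ from $Q$ alone and prove the bound $Ck\delta$ for every $\delta>\mathrm{dist}(P_\mu,Q)$. The left side is at most $M_0$, so we may assume that $\delta<1$ is below a constant depending on $M_0$.

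**Step 1: comparison of exponents.** The characteristic function of the first coordinate under $Q$ has modulus $\exp\{-\Psi_\nu(|r|)\}$, where $\nu=\sum_{j=1}^kc_j\delta_{a_j}$ with $c_j\ge0$ and $a_j\in(0,2]$. Let $T$ be the difference of the first coordinates of two independent samples, and put $\Phi(f):=(1-e^{-2f})/2$.

For $x\ge0$, the statistic $\sin^2(e^{-x}T/2)$ takes values in $[0,1]$. Its mean is $\Phi(f_\mu(x))$ under $P_\mu^{\otimes2}$ and $\Phi(f_\nu(x))$ under $Q^{\otimes2}$. Since $\mathrm{TV}\le H$, in both cases $|\Phi(f_\mu)-\Phi(f_\nu)|\le2\delta$. For small $\delta$ this forces $f_\nu\le M_0+1$, and $\Phi'$ is bounded below on $[0,M_0+1]$. Hence

$$|f_\mu(x)-f_\nu(x)|\le C\delta\qquad(x\ge0).\tag{10}$$

In the Hellinger case, the triangle inequality in $L^2$ also gives $|\sqrt{\Phi(f_\mu)}-\sqrt{\Phi(f_\nu)}|\le\sqrt2\,\delta$. Since $\Phi(f_\mu(x))\le f_\mu(x)\le M_0e^{-ax}$,

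$$|f_\mu(x)-f_\nu(x)|\le C(\delta e^{-ax/2}+\delta^2)\qquad(x\ge0).\tag{11}$$

**Step 2: the test function.** Put $A:=a-\theta$, $z_j:=a_j-\theta$ and $\zeta_j:=\max\{z_j,A\}$. Since $\theta\le A$, each $z_j$ lies in $[-A,2]$. Lemma 11, with every factor repeated twice, gives

$$F(z):=\prod_{j=1}^k\Big(\frac{z-z_j}{z+\zeta_j}\Big)^2=\int e^{-zx}\chi(dx)\quad(z\ge0),\qquad\|\chi\|\le Ck.$$

On $[A,\infty)$ we have $F\ge\Pi_\zeta^2$. It thus suffices to bound $I:=\int F(\alpha-\theta)\mu(d\alpha)$.

**Step 3: total variation.** Here $\theta=0$ and $F$ vanishes at the atoms of $\nu$. By (10),

$$I=\int(f_\mu-f_\nu)\,d\chi\le Ck\delta.$$

**Step 4: Hellinger distance.** Here $\theta=a/2$ and some $z_j$ may be negative, so we truncate. Define $X>0$ by $e^{-\theta X}=\delta$, and put $F_X(z):=\int_{[0,X]}e^{-zx}\chi(dx)$. For $z\ge0$,

$$|F(z)-F_X(z)|\le\|\chi\|e^{-zX}.$$

Moreover $|F_X(z_j)|\le\|\chi\|e^{-z_jX}$ for every $j$. When $z_j\ge0$, this follows from $F(z_j)=0$. When $z_j<0$, it follows directly from the definition of $F_X$. Integrating the first bound against $\mu$ and the second against $\nu$ gives

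$$I\le\Big|\int_{[0,X]}e^{\theta x}\big(f_\mu(x)-f_\nu(x)\big)\chi(dx)\Big|+\|\chi\|\,e^{\theta X}\big(f_\mu(X)+f_\nu(X)\big).$$

By (11), the integrand has modulus at most $C\delta$ on $[0,X]$. Also $f_\mu(X)\le M_0\delta^2$, and then (11) gives $f_\nu(X)\le C\delta^2$. Since $e^{\theta X}=1/\delta$, we obtain $I\le Ck\delta$. ∎

### C.2 Regular chains

**Lemma 13.** *Under Assumption 2, every $\mu_t$ has mass at most $1/q(\tau)$. Fix $s_*\in(0,\tau]$ with $b_*:=\alpha(s_*)>a$, and fix $\ell>0$. There is $c>0$ such that $\mu_t(U)\ge c$ whenever $s_t\ge s_*$ and $U\subset[a,b_*]$ is a union of at most $cN$ disjoint intervals of total length at least $\ell$.*

*Proof.* We have $w_{j,t}^{\alpha_j}=\beta_jG_{j,t}^{\alpha_j}$ and $q(\tau)^{1/a}\le G_{j,t}\le1$. Hence

$$q(\tau)^{2/a}\int_{s_{j-1}}^{s_j}|q'|\ \le\ w_{j,t}^{\alpha_j}\ \le\ q(\tau)^{-1}\int_{s_{j-1}}^{s_j}|q'|.$$

Summing the upper bounds proves the first claim.

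Let $L_\alpha$ be a Lipschitz constant of $\alpha$. From each interval of $U$, remove the points within $L_\alpha\tau/N$ of its endpoints. If $c\le\ell/(4L_\alpha\tau)$, the remaining set $U'$ has length at least $\ell/2$. The function $\alpha$ maps $S:=\{s\in(0,s_*]:\alpha(s)\in U'\}$ onto $U'$, so $S$ has measure at least $\ell/(2L_\alpha)$.

If $(s_{j-1},s_j]$ meets $S$, then $j\le t$ and $\alpha_j\in U$. Therefore $\mu_t(U)\ge q(\tau)^{2/a}\int_S|q'|$. Since $|q'|>0$ almost everywhere, this integral is bounded below uniformly over sets of measure at least $\ell/(2L_\alpha)$. ∎

*Proof of Theorem 3.* Fix $s_*$ and $b_*$ as in Lemma 13, and fix $0<\varepsilon<\min\{a/2,\,b_*-a\}$. We prove bounds that hold for all $t$ with $s_t\ge s_*$ once $N/k$ is large enough.

Let $Q\in\mathcal C_k$, and take $(\theta,\mathrm{dist})$ and $\zeta$ from Proposition 12. Put $[A,B]:=[a-\theta,\,b_*-\theta]$ and

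$$U:=\big\{z\in[A,B]:\Pi_\zeta(z)^2\ge e^{-(1+\varepsilon)k\Lambda(A/B)}\big\}.$$

The function $-\log\Pi_\zeta^2$ is nonnegative on $[A,B]$. Lemma 7 and Markov's inequality give $\eta(U)\ge\varepsilon/(1+\varepsilon)$. By absolute continuity of $\eta$, the length of $U$ is at least some $\ell>0$ that does not depend on $k$ or $\zeta$.

The rational function $\Pi_\zeta^2$ takes each value at most $2k$ times, so $U$ consists of at most $2k+1$ intervals. Lemma 13 gives $\mu_t(U+\theta)\ge c$. Proposition 12 now yields

$$\inf_{Q\in\mathcal C_k}\mathrm{dist}(P_{\mu_t},Q)\ge\frac ck\exp\Big\{-(1+\varepsilon)k\,\Lambda\Big(\frac{a-\theta}{b_*-\theta}\Big)\Big\}.\tag{12}$$

Lemma 13 applied to the single interval $[a,a+\varepsilon]$ verifies the hypotheses of Proposition 10. Hence

$$\inf_{Q\in\mathcal C_k}H(P_{\mu_t},Q)\le\exp\{-\Lambda_{a/2+\varepsilon}\,k+C\sqrt k\}.\tag{13}$$

Take $s_*=\tau$ and $t=N$, and combine (12) and (13) with Theorem 1(i). Letting $k\to\infty$ and then $\varepsilon\downarrow0$ proves both limits. ∎

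### C.3 Continuous descriptions

*Proof of Theorem 4.* Choose $x_0,\dots,x_p\in[a,b]$ to maximize $\prod_{i<j}|x_i-x_j|/(x_i+x_j)$. These points are distinct. Put $F_i(z):=\prod_{j\ne i}(z-x_j)/(z+x_j)$. Maximality and Lemma 7 give

$$|F_i(x_i)|=\max_{[a,b]}|F_i|\ge e^{-p\Lambda_0/2}.$$

For $\mathbf e\in\mathbb R^{p+1}$ with $\|\mathbf e\|_\infty=1$, let

$$\mu^{\mathbf e}:=\frac1{p+1}\sum_{i=0}^p(2+e_i)\delta_{x_i}.$$

The map $\mathbf e\mapsto E(\mu^{\mathbf e})\in\mathbb R^p$ is continuous on the boundary of the cube. By the Borsuk–Ulam theorem, some $\mathbf e$ satisfies $E(\mu^{\mathbf e})=E(\mu^{-\mathbf e})$. Pick $i$ with $|e_i|=1$. Lemma 11 with $A=a$ gives

$$\frac{2|F_i(x_i)|}{p+1}=\Big|\int F_i\,d(\mu^{\mathbf e}-\mu^{-\mathbf e})\Big|\le Cp\,\sup_{x\ge0}|f_{\mu^{\mathbf e}}(x)-f_{\mu^{-\mathbf e}}(x)|\le Cp\,\mathrm{TV}(P_{\mu^{\mathbf e}},P_{\mu^{-\mathbf e}}).$$

The last inequality holds because both exponents lie in $[0,3]$, and characteristic functions differ by at most $2\,\mathrm{TV}$. The decoder returns the same law for the two measures. It therefore errs on one of them by at least half their distance, which proves the lower bound.

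For the upper bound we may assume that $p$ is large. Use the rule of Appendix B.3 with $k=\lfloor p/2\rfloor$ and $\theta=a/(2k)$, whose polynomial $W$ does not depend on $\mu$. Encode $\mu$ by the $2k$ numbers

$$\lambda,\qquad v+\kappa_1(m),\qquad\int\frac{\alpha^j}{W(\alpha)}\,m(d\alpha)\quad(0\le j\le2k-3),$$

padded with a zero if $p$ is odd. Take $\lambda=1$ and $m=0$ when $\mu$ is concentrated at $2$. On a fixed support, these numbers are continuous in the weights. They determine $m'$ by uniqueness of Gaussian quadrature, and then they determine $\nu$ through (4). Decode to $P_\nu$ and apply Theorem 1(i). ∎

### C.4 The training threshold

*Proof of Theorem 6.* The infimum of the squared Hellinger distance between a training draw and a $k$-index surrogate is

$$\bar H_k^2:=\frac1N\sum_{t=1}^N\ \inf_{Q\in\mathcal C_k}H^2(P_{\mu_t},Q).$$

We first show that $\bar H_k^2=e^{-(2\Lambda_{\rm H}+o(1))k}$.

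For the lower bound, take $s_*<\tau$ with $\alpha(s_*)>a$. At least a fraction $1-s_*/\tau$ of the times satisfy $s_t\ge s_*$. Apply (12) to these times. Then let $k\to\infty$, $\varepsilon\downarrow0$ and $s_*\uparrow\tau$, in that order.

For the upper bound, choose $b_*\in(a,b)$ so close to $a$ that $\Lambda(a/b_*)\ge2\Lambda_{\rm H}$, and choose $s_*$ with $\alpha(s_*)=b_*$. If $s_t<s_*$, then $\mu_t$ is supported in $[a,b_*]$. Theorem 1(i) and $H^2\le2\,\mathrm{TV}$ bound the corresponding term by $e^{-2\Lambda_{\rm H}k+C\sqrt k}$. If $s_t\ge s_*$, use (13) with $\varepsilon$ arbitrarily small. This proves the estimate.

Consequently $n\bar H_k^2=n^{1-2\gamma\Lambda_{\rm H}+o(1)}$. The product rules of Appendix A give

$$1-e^{-n\bar H_k^2/2}\le\Delta_n\le\big(n\bar H_k^2\big)^{1/2}.$$

The left side tends to $1$ when $2\gamma\Lambda_{\rm H}<1$, and the right side tends to $0$ when $2\gamma\Lambda_{\rm H}>1$. ∎
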